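# Quasi reference power laws in several dimensions: an exact selection rule beyond Jeffreys decay rates

Claude

*Autonomous unpublished manuscript*

**Abstract.** For a scalar parameter whose Jeffreys prior has an improper power tail, Van Biesbroeck proved that this tail is the quasi reference prior among power laws. With several parameters, Jeffreys prior has different decay rates in different directions, and we ask which one is selected. It may be none of them. Along boxes that satisfy a mild tie condition, we obtain an exact rule: the selected exponent satisfies a system of inequalities, has as many zero coordinates as this system allows, and then minimizes a local Rényi functional. Above a critical order of the divergence, it differs from the decay rate even when that rate approximates Jeffreys prior in total variation. Computing it is NP-hard for a Gaussian model with an explicit Jeffreys prior. Along arbitrary compact sets, a whole half-space of exponents can be selected. We also prove a converse of the scalar theorem in terms of regular variation.

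## 1 Introduction

Reference analysis chooses a prior by maximizing the information that the data are expected to bring [3, 5]. In regular models the result is Jeffreys prior, both for Shannon information [8] and for its versions based on $\alpha$-divergences [11, 16]. Since this prior can be costly to evaluate, it is often replaced by a member of a simpler class.

Several such restrictions have been studied. Sun and Berger [15] impose partial information, Berger, Bernardo and Sun [4] optimize over parametric families, and Baillie et al. [1] use neural networks. Other works rely on the behavior of objective priors at the boundary, to design substitutes [9] or to decide whether the posterior is proper [13]. The closest work is that of Van Biesbroeck [17], who defines *quasi reference priors* as limits of constrained optima on growing compact sets. His Theorem 4.1 shows that, on a half-open interval, the best power law converges to the improper decay rate of Jeffreys prior.

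That theorem concerns one parameter, whereas the example treated in [17] has two scale parameters and two competing decay rates. To our knowledge, the power law selected in such a situation has not been studied. We determine it here. Our main result, Theorem 4.2, shows that the answer also depends on regions where Jeffreys prior has a vanishing share of its mass.

Sections 2 and 3 give the framework and the definitions. The results are stated in Section 4, discussed in Section 5 and applied in Section 6. Section 7 contains the proofs, and Section 8 concludes.

## 2 Framework and decay rates

The space $\Theta$ is a product of $d$ intervals, each equal to $(0,1]$, $[1,\infty)$ or $(0,\infty)$. The Jeffreys density $J$ is continuous and positive on $\Theta$. We use the coordinates $x_j=\log\theta_j$, which range over a closed cone $X$. In them, Jeffreys prior has density
$$W(x)=e^{x_1+\dots+x_d}\,J(e^{x_1},\dots,e^{x_d}),$$
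and we write $W(A)=\int_AW$. The class of power laws is
$$\hat{\mathcal P}=\Big\{\pi_u(\theta)\propto\prod_{j=1}^d\theta_j^{u_j-1},\ u\in\mathbb R^d\Big\}.$$
Thus $\pi_u$ has density $e^{u\cdot x}$ on $X$, and $u_j=0$ corresponds to the factor $1/\theta_j$.

The following assumption holds throughout, except in Theorem 4.6.

**Assumption 2.1.** There is a Lipschitz function $H:X\to\mathbb R$, with $H(tx)=tH(x)$ for $t\ge0$, such that $\log W-H$ is bounded. For each $z\in X$, the limit
$$W_z(y)=\lim_{t\to\infty}e^{-tH(z)}W(tz+y)$$
exists, locally uniformly on the set of $y$ such that $tz+y\in X$ for large $t$.

Each $W_z$ is continuous and positive. When $W_z(y)\propto e^{a\cdot y}$, we call $a$ the *decay rate* of Jeffreys prior in the direction $z$.

If $\Theta=(0,1]$, the assumption says that $J$ is equivalent at $0$ to a multiple of a power of $\theta$, as in [17]. In any dimension, it holds for monomials and is preserved by sums, products and real powers. These operations act on $H$ as maxima, sums and scalar multiples, so that $H$ is the usual tropicalization of $W$.

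## 3 Reference prior definitions

Fix $\alpha\in(0,1)$, and set
$$p=1+\alpha,\qquad \beta=\frac{\alpha}{1+\alpha}.$$
Let $I_{D_\alpha}(\pi|k)$ be the $\alpha$-divergence mutual information of a prior $\pi$ on a compact set, for $k$ observations. Under the regularity conditions of [16, Theorem 1], there is a constant $C>0$ such that
$$k^{d\alpha/2}\Big(I_{D_\alpha}(\pi|k)-\frac1{\alpha(1-\alpha)}\Big)\longrightarrow-C\int\pi^{p}J^{-\alpha}.$$
Following [17, Proposition 3.3], we take this limit as the criterion. It is invariant under reparameterization. The best power laws on a compact set $K\subset X$ of positive volume are therefore the minimizers of
$$F_K(u)=\frac{\int_Ke^{p\,u\cdot x}W(x)^{-\alpha}dx}{\big(\int_Ke^{u\cdot x}dx\big)^{p}}.$$
Minimizers exist by Lemma 7.1. An *exhaustion* is a sequence of compact sets that covers $X$, each set lying in the relative interior of the next.

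**Definition 3.1** ([17, Definition 3.4], for the class $\hat{\mathcal P}$). The prior $\pi_{u^*}$ is a *quasi $D_\alpha$-reference prior* if there are an exhaustion $(K_i)$ and minimizers $u_i$ of $F_{K_i}$ such that $u_i\to u^*$.

The original definition asks for the Q-vague convergence [7] of the restricted priors, that is, vague convergence up to multiplicative constants. This is equivalent. Convergence of the exponents gives locally uniform convergence of the densities. Conversely, the integrals of a test function and of its translate by $h$ have ratio $e^{u_i\cdot h}$.

Some of our examples also have location parameters on which $J$ does not depend. We give them a flat prior and use product compact sets, which only multiplies $F_K$ by a constant.

## 4 Quasi reference power laws

### 4.1 Motivations

On a large box, an improper Jeffreys prior often concentrates near one corner, where it resembles a power law. The scalar theorem suggests that this power law is selected. However, $F_K$ contains the factor $W^{-\alpha}$, which is largest where Jeffreys prior is smallest. A power law that fits well at the corner may put too much mass on those regions. The rule below describes how the two effects combine.

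### 4.2 The selection rule on boxes

Let $B=\prod_j[b_j^-,b_j^+]\subset X$ be a neighborhood of $0$ in $X$. We consider the sets $tB$ as $t\to\infty$. They correspond to nested rectangles in $\Theta$. Set
$$M=\max\{H(v):v\text{ is a corner of }B\},\qquad h(u)=\max_{x\in B}u\cdot x,$$
and define the set of *admissible exponents*
$$\mathcal C=\big\{u\in\mathbb R^d:\ h(u)-u\cdot x\ge\beta\,(M-H(x))\ \text{ for all }x\in B\big\}.\tag{1}$$

For $u\in\mathbb R^d$, let $S=\{j:u_j\ne0\}$ and $Z=\{j:u_j=0\}$. As $t$ grows, $\pi_u$ concentrates near $tG(u)$, where
$$G(u)=\{x\in B:u\cdot x=h(u)\}$$
is a face of dimension $|Z|$. The inward displacements from this face form the cone
$$Y(u)=\{y:\ y_j=0\text{ for }j\in Z,\ \ u_jy_j\le0\text{ for }j\in S\}.$$
For $\xi\in\mathbb R^Z$, let $\rho_\xi$ be the probability density on $G(u)$ proportional to $\exp(\sum_{j\in Z}\xi_jz_j)$. The *local criterion* is $\Psi(u)=\inf_\xi\Psi(u,\xi)$, where
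$$\Psi(u,\xi)=\prod_{j\in S}|u_j|^p\int_{G(u)}\rho_\xi(z)^p\int_{Y(u)}e^{p\,u\cdot y}\,W_z(y)^{-\alpha}\,dy\,dz .$$
An integral over a single point means evaluation at that point.

**Definition 4.1.** The box $B$ is *regular* if $H\equiv M$ on every face of $B$, including $B$ itself, on which $H\ge M$.

This holds if $H$ attains its maximum over $B$ at a corner. It also holds if no two adjacent corners both attain $M$.

**Theorem 4.2.** *For each $t$, let $u_t$ be any minimizer of $F_{tB}$.*

1. *The family $(u_t)$ is bounded as $t\to\infty$, and all its limit points belong to $\mathcal C$. In particular, quasi $D_\alpha$-reference priors over $\hat{\mathcal P}$ exist.*
2. *Suppose that $B$ is regular. Let $m$ be the largest number of zero coordinates of an element of $\mathcal C$, and let $\mathcal C_m$ be the set of elements of $\mathcal C$ with $m$ zero coordinates. Then every limit point $u^*$ satisfies*
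$$u^*\in\operatorname*{arg\,min}_{u\in\mathcal C_m}\Psi(u).$$
*The minimum $\Psi^*$ is positive and finite, and $F_{tB}(u_t)\sim\Psi^*\,t^{-\alpha m}e^{-\alpha tM}$.*

The proof is in Section 7.2. The three stages of the rule correspond to three scales. Leaving $\mathcal C$ costs a factor exponential in $t$, each nonzero coordinate costs a factor $t^\alpha$, and $\Psi$ is the remaining constant.

**Remark 4.3.** Take $X=[0,\infty)$, $B=[0,1]$ and $H(x)=ax$. If $a>0$, then $\mathcal C=[\beta a,\infty)$ and $\Psi$ is minimal at $a$. If $a=0$, then $\mathcal C_m=\{0\}$. These are the strictly improper and the critical cases of [17, Theorem 4.1]. Theorem 4.2 also covers the proper case $a<0$.

The rule is more explicit when one corner dominates.

**Corollary 4.4.** *Suppose that a single corner $v$ attains $M$, and that Jeffreys prior has a decay rate $a$ in the direction $v$. Let $\varepsilon_j=\pm1$ according as $v_j=b_j^\pm$. Then every limit point $u^*$ minimizes over $\mathcal C$ the function*
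$$\prod_{j=1}^d\frac{|u_j|^{p}}{(p|u_j|-\alpha\varepsilon_ja_j)_+},\tag{2}$$
*and it satisfies $\varepsilon_ju_j^*>0$ and $\varepsilon_ju^*_j\ge\varepsilon_ja_j$ for all $j$.*

*Suppose also that $\varepsilon_ja_j>0$ for all $j$. With $\inf\emptyset=\infty$, set*
$$\alpha_c=\inf\Big\{\frac{a\cdot(v-x)}{a\cdot x-H(x)}:\ x\in B,\ H(x)<a\cdot x\Big\}.$$
*If $\alpha\le\alpha_c$, then $u_t\to a$. If $\alpha>\alpha_c$, then $a$ is not a limit point, and $F_{tB}(a)/F_{tB}(u_t)$ grows exponentially in $t$.*

### 4.3 Arbitrary compact sets

Multiparameter reference priors are known to depend on the chosen compact sets in some models [2]. Definition 3.1 allows every exhaustion. The next theorem shows that a restriction, such as the use of boxes, is needed for the definition to single out a power law.

**Theorem 4.5.** *Let $d\ge2$. Suppose that some $z$ in the interior of $X$ satisfies $H(z)>0$, and that $\log W_z$ is not affine. Then $\pi_u$ is a quasi $D_\alpha$-reference prior for every $u$ such that*
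$$u\cdot z\ge\beta H(z).$$

The proof, in Section 7.4, adds $d+1$ small distant balls to a given compact set. They are placed where $W$ is nearly proportional to the desired power law.

### 4.4 A converse in one dimension

For a scalar parameter, we can characterize the Jeffreys priors that lead to a given positive exponent. Recall that $J$ is *regularly varying* with index $a-1$ if $J(\lambda\theta)/J(\theta)\to\lambda^{a-1}$ as $\theta\to\infty$, for each $\lambda>0$.

**Theorem 4.6.** *Let $\Theta=[1,\infty)$, let $J$ be continuous and positive, and let $a>0$. For each real $t>0$, let $u_t$ minimize $F_{[0,t]}$.*

1. *If $J$ is regularly varying with index $a-1$, then $u_t\to a$.*
2. *If $u_t\to a$, and $\theta^\gamma J(\theta)$ is eventually monotone for some $\gamma\in\mathbb R$, then $J$ is regularly varying with index $a-1$.*

The proof, in Section 7.5, reduces the first-order condition for $u_t$ to the setting of Karamata's converse theorem and of the monotone density theorem [6, Sections 1.6 and 1.7].

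## 5 Discussions

The quantity $\alpha^{-1}\log F_K(u)+\log W(K)$ is the Rényi divergence of order $1+\alpha$ of $\pi_u$ from Jeffreys prior, both being renormalized on $K$. Such divergences are known to be *zero-forcing*: they penalize mass placed where the target is small [12]. The inequalities (1) are the form this effect takes on growing boxes.

Theorem 4.2 also gives the cost of the restriction to power laws. On a regular box, the smallest divergence is
$$\log W(tB)-tM-m\log t+\alpha^{-1}\log\Psi^*+o(1).$$
It grows linearly in $t$ whenever $H$ is not maximal at a corner.

Our results concern the limiting criterion of Section 3, and not the mutual information at a fixed sample size. When $\Psi$ has several minimizers, we do not claim that all of them occur. For boxes that are not regular we prove only the first part of Theorem 4.2, and Remark 7.2 shows that the second part can fail. Finally, the selected prior need not give a proper posterior. The examples show both outcomes.

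## 6 Examples

### A random effect variance

Let the observations be $\mathcal N(0,1+\theta)$, with $\theta\in(0,\infty)$. Then $J\propto1/(1+\theta)$ and $H(x)=\min(x,0)$. On $B=[-s,r]$, the best corner is $r$, its decay rate is $a=0$, and $\mathcal C=[\beta s/(r+s),\infty)$. The function (2) equals $u^\alpha/p$, so the selected prior is
$$\pi^*(\theta)\propto\theta^{-1+\beta s/(r+s)}.$$

For fixed data, the likelihood of $k$ observations lies between two positive multiples of $(1+\theta)^{-k/2}$. The improper decay rate $1/\theta$ therefore gives an improper posterior for every $k$. Since $0<\beta<1/2$, the selected prior gives a proper posterior for every $k\ge1$.

This example also qualifies [17, Remark 4.2]. At the critical rate, adding an open endpoint where $J$ has a finite positive limit can change the selected prior.

### Two scale parameters

On $X=\mathbb R^2$, let
$$W(x)=e^{-\gamma_1x_1-\gamma_2x_2}(1+e^{x_1-x_2})^{-\tau},\qquad\gamma_1\ge0,\quad\gamma_2,\tau>0.$$
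The decay rates are $a=(-\gamma_1,-\gamma_2)$ and $a+(-\tau,\tau)$. Take $B=[-s_1,r_1]\times[-s_2,r_2]$ with $s_1>s_2$, and set $\kappa=(r_1+s_2)/(r_1+s_1)$. For $v=(-s_1,-s_2)$ and $v+y\in B$,
$$H(v)-H(v+y)=\gamma_1y_1+\gamma_2y_2+\tau(y_1-y_2-s_1+s_2)_+\le(\gamma_1+\tau\kappa)y_1+\gamma_2y_2 .$$
The left side is positive at the other three corners, and equality holds at the two corners adjacent to $v$. Hence $v$ is the only best corner, its decay rate is $a$, and
$$\mathcal C=\{u:\ -u_1\ge\beta(\gamma_1+\tau\kappa),\ -u_2\ge\beta\gamma_2\}.$$
Minimizing (2) coordinate by coordinate gives
$$u_t\longrightarrow u^*=-\big(\max\{\gamma_1,\ \beta(\gamma_1+\tau\kappa)\},\ \gamma_2\big).\tag{3}$$
When $\alpha\tau\kappa>\gamma_1$, this point is not on the line through the two decay rates.

**The two-piece model.** For the model of Rubio and Steel [14], which is the example of [17], $J\propto1/(\sigma_1\sigma_2(\sigma_1+\sigma_2))$. Here $(\gamma_1,\gamma_2,\tau)=(0,1,1)$, and (3) gives
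$$\pi^*\propto\sigma_1^{-1-\beta\kappa}\,\sigma_2^{-2}.$$
For every $\alpha$, it differs from the decay rates $\sigma_1^{-1}\sigma_2^{-2}$ and $\sigma_1^{-2}\sigma_2^{-1}$. Theorem 4.5 also applies, with $z=(-1,-1)$. Every prior $\sigma_1^{-c_1}\sigma_2^{-c_2}$ with $c_1+c_2\ge2+\beta$ is thus a quasi reference prior along some exhaustion.

**Two error strata.** Let each observation have $n_1$ Gaussian coordinates of variance $\theta_1$ and $n_2$ of variance $\theta_1+\theta_2$, all independent and with unknown means. Then
$$J\propto\theta_1^{-1-n_1/2}(\theta_1+\theta_2)^{-1-n_2/2},\qquad(\gamma_1,\gamma_2,\tau)=\Big(\frac{n_1}2,\frac{n_2}2,1+\frac{n_2}2\Big),$$
and $\alpha_c=n_1/((n_2+2)\kappa)$. For $n_1=1$, $n_2=10$ and $\kappa=\alpha=1/2$, the decay rate at $v$ is $\theta_1^{-3/2}\theta_2^{-6}$, while the selected prior is $\theta_1^{-13/6}\theta_2^{-6}$. Both give improper posteriors, because the likelihood does not vanish as $\theta_2\to0$.

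In this model the rejected power law approximates Jeffreys prior very well. Let $q$ be $\pi_a$ renormalized on $tB$, and write $x=tv+y$. Since $W\le e^{a\cdot x}$, dominated convergence gives
$$\mathrm{KL}\big(q\,\|\,W/W(tB)\big)\le\tau\,\mathbb E_q\log\big(1+e^{y_1-t(s_1-s_2)}\big)\longrightarrow0.$$
By Pinsker's inequality, the two renormalized priors merge in total variation. Nevertheless, $F_{tB}(a)$ exceeds the minimum by an exponential factor when $\alpha>\alpha_c$.

### A network of instruments

Consider a graph on $\{1,\dots,d\}$ with edge set $E$ and no isolated vertex. Vertex $i$ is an instrument of precision $\theta_i$. For each edge $ij$, an unknown quantity $\mu_{ij}$ is measured by instruments $i$ and $j$, with independent Gaussian errors. The Fisher matrix is diagonal, with entries $\theta_i+\theta_j$ and $\deg(i)/(2\theta_i^2)$. Therefore
$$W(x)\propto\prod_{ij\in E}(e^{x_i}+e^{x_j})^{1/2},\qquad H(x)=\frac12\sum_{ij\in E}\max(x_i,x_j).$$

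**Proposition 6.1.** *For $B=[-1,1]^d$, the support of every limit point $u^*$ is a minimum vertex cover of the graph, and $u_j^*\ge\beta/2$ on this support. Hence it is NP-hard to compute a limit point with coordinatewise error less than $\beta/4$.*

*Proof.* We have $M=|E|/2=\max_BH$, so $B$ is regular. If $u\in\mathcal C$, then (1) at $x=\operatorname{sign}(u)$ gives $H(x)=M$. This means that $\{j:u_j>0\}$ is a vertex cover.

Conversely, if $S$ is a cover, then $H\equiv M$ on $G(\mathbf 1_S)$. As $H$ is Lipschitz, a large multiple of $\mathbf 1_S$ belongs to $\mathcal C$. The elements of $\mathcal C_m$, and in particular $u^*$, are therefore nonnegative and have a minimum cover as their support.

A vertex $j$ of that cover has a neighbor $i$ outside it. Applying (1) with $x_i=x_j=-1$ and all other coordinates equal to $1$ gives $2u^*_j\ge\beta$. Thresholding an approximation of $u^*$ at $\beta/4$ thus finds a minimum vertex cover, which is an NP-hard problem [10]. ∎

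For a single edge, this is the common mean problem for two normal samples. Here $\Psi(u_1,0)\propto u_1^p/(pu_1-\alpha/2)_+$, and the selected priors are $\theta_1^{-1/2}\theta_2^{-1}$ and $\theta_1^{-1}\theta_2^{-1/2}$. Neither is symmetric, although the model and the boxes are.

## 7 Detailed proofs

Choose $C_0\ge\sup|\log W-H|$, and let $\Lambda\ge1$ be a Lipschitz constant of $H$ for the $\ell^1$ norm. Then
$$|\log W(x)-\log W(x')|\le2C_0+\Lambda|x-x'|_1.\tag{4}$$

### 7.1 A preliminary lemma

**Lemma 7.1.** *Let $W$ be continuous and positive on a compact set $K$ of positive volume. For every probability density $q$ on $K$ and every $A\subset K$ of positive volume,*
$$\int_Aq^pW^{-\alpha}\ge q(A)^p\,W(A)^{-\alpha}.\tag{5}$$
*Moreover, $F_K$ is continuous and tends to infinity with $|u|$.*

*Proof.* Inequality (5) is Hölder's inequality applied to $q=(qW^{-\beta})W^\beta$. Continuity is clear.

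Suppose that $|u_n|\to\infty$ and $u_n/|u_n|\to\nu$. Let $s$ be the essential supremum of $\nu\cdot x$ on $K$, and let $A_\eta=\{x\in K:\nu\cdot x\ge s-\eta\}$. For large $n$, the values of $e^{u_n\cdot x}$ on $A_{\eta/2}$ exceed those on $K\setminus A_\eta$ by a factor of at least $e^{\eta|u_n|/4}$. Since $A_{\eta/2}$ has positive volume, the renormalized mass of $A_\eta$ tends to $1$. By (5), $\liminf F_K(u_n)\ge W(A_\eta)^{-\alpha}$, which tends to infinity as $\eta\to0$. ∎

### 7.2 Proof of Theorem 4.2

We use Laplace estimates within the usual scheme of $\Gamma$-convergence: an upper bound along chosen exponents, compactness, and a matching lower bound.

Let $L_j=b_j^+-b_j^-$, and take $t$ large enough that $tL_j\ge1$ for all $j$. The renormalized density of $\pi_w$ on $tB$ is
$$\prod_jN_j(w_j)\;e^{w\cdot x-th(w)},\qquad N_j(r)=\frac{|r|}{1-e^{-|r|tL_j}},\quad N_j(0)=\frac1{tL_j}.$$
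Note that $N_j(r)\ge\max\{|r|,1/(tL_j)\}$. Set $E_t(w)=e^{\alpha tM}F_{tB}(w)$.

Fix $u$, with its sets $S,Z,G,Y$, and let $n=|Z|$. Every point of $tB$ is uniquely of the form $tz+y$, with $z\in G$ and $y\in Y_t=\{y\in Y:|y_j|\le tL_j\ \forall j\}$. The volume element is $t^n\,dz\,dy$. If $w_ju_j>0$ for all $j\in S$, this substitution gives
$$t^{\alpha n}E_t(w)=\prod_{j\in S}N_j(w_j)^p\int_G\rho_{tw_Z}(z)^p\int_{Y_t}e^{p\,w\cdot y}\big[e^{-tM}W(tz+y)\big]^{-\alpha}dy\,dz.\tag{6}$$

**Upper bound.** Suppose that $u\in\mathcal C$ and that $H\equiv M$ on $G(u)$. Applying (1) at $z+y/t$ gives $-u\cdot y\ge\beta(tM-H(tz+y))$. Hence
$$e^{p\,u\cdot y}\big[e^{-tM}W(tz+y)\big]^{-\alpha}\le e^{\alpha C_0}\qquad\text{on }G\times Y_t.$$
Fix $\eta>0$ and $\xi\in\mathbb R^Z$, and take $w_S=(1+\eta)u_S$ and $w_Z=\xi/t$. The inner integrand of (6) is then bounded by $e^{\alpha C_0}e^{p\eta\,u\cdot y}$, which is integrable on $Y$. By dominated convergence,
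$$t^{\alpha n}E_t(w)\to\Psi((1+\eta)u,\xi)<\infty,\qquad\text{and}\qquad\Psi((1+\eta)u,\xi)\le(1+\eta)^{pd}\,\Psi(u,\xi).\tag{7}$$

Such a $u$ always exists. Take a corner $v$ with $H(v)=M$, and choose $u_j=\pm\Lambda$ so that $G(u)=\{v\}$. Then $h(u)-u\cdot x=\Lambda|v-x|_1\ge|M-H(x)|$ on $B$. Thus $\mathcal C\neq\emptyset$, and
$$E_t(u_t)=O(1).\tag{8}$$

By (1), every $u\in\mathcal C$ satisfies $H\ge M$ on $G(u)$. If $B$ is regular, (7) therefore applies to every $u\in\mathcal C_m$. Letting $\eta\to0$ yields
$$\limsup_{t\to\infty}t^{\alpha m}E_t(u_t)\le\Psi^*:=\inf_{\mathcal C_m}\Psi<\infty.\tag{9}$$

**Boundedness.** Fix $j$, the sign of $w_j$ and the other coordinates of $w$, and let $r=|w_j|\ge\Lambda$. Let $s$ be the distance from $x_j$ to the endpoint favored by that sign. Integrating out the other variables gives
$$F_{tB}(w)=N_j(r)^p\int_0^{tL_j}e^{-prs}g(s)\,ds,$$
where $g$ does not depend on $r$. By (4), $|\log g(s)-\log g(0)|\le\alpha(2C_0+\Lambda s)$.

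We have $rtL_j\ge1$, so $r\le N_j(r)\le2r$. Also $r\le pr-\alpha\Lambda$ and $pr+\alpha\Lambda\le3r$. It follows that
$$c_1\,g(0)\,r^\alpha\le F_{tB}(w)\le c_2\,g(0)\,r^\alpha,$$
with positive constants that depend only on $\alpha$ and $C_0$. Comparison with $r=\Lambda$ shows that each coordinate of $u_t$ has absolute value at most $\Lambda(c_2/c_1)^{1/\alpha}$.

**Admissibility.** The function $\Delta(w,x)=h(w)-w\cdot x-\beta(M-H(x))$ is continuous. Since $N_j\ge1/(tL_j)$, there is $c>0$ such that
$$E_t(w)\ge c\,t^{-\alpha d}\int_Be^{-pt\Delta(w,x)}dx.\tag{10}$$
Let $u\notin\mathcal C$. There are $\delta>0$ and a subset of $B$ of positive volume on which $\Delta(w,\cdot)\le-\delta$ for all $w$ near $u$. Then $E_t$ grows exponentially, uniformly near $u$. By (8), $u$ is not a limit point. This proves the first part.

**Lower bound.** Let $B$ be regular, and let $u_t\to u$ along a sequence $t\to\infty$. Then $u\in\mathcal C$, so $H\equiv M$ on $G=G(u)$ and $n\le m$. Formula (6) applies to $w=u_t$ for large $t$. Put $\xi_t=t\,(u_t)_Z$.

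Restrict the inner integral to the set where all $|y_j|\le1$. There, $e^{-tM}W(tz+y)\le e^{C_0+d\Lambda}$ and $u_t\cdot y$ is bounded. The factors $N_j$ with $j\in S$ are bounded away from zero. Thus, for some $c>0$,
$$t^{\alpha n}E_t(u_t)\ge c\int_G\rho_{\xi_t}^p\ge c\,\mathrm{vol}(G)^{-\alpha}.\tag{11}$$
Comparison with (9) forces $n=m$, and it shows that $\int_G\rho_{\xi_t}^p$ is bounded. If $m\ge1$, Lemma 7.1, applied on $G$ with a constant weight, shows that $(\xi_t)$ is bounded. If $m=0$, there is no $\xi_t$ to control.

Pass to a subsequence along which $\xi_t\to\xi$. Fatou's lemma in (6), together with (9), gives
$$\Psi^*\ge\liminf t^{\alpha m}E_t(u_t)\ge\Psi(u,\xi)\ge\Psi(u)\ge\Psi^*.$$
So $u$ minimizes $\Psi$ over $\mathcal C_m$, and $\Psi^*=\Psi(u,\xi)>0$. Every sequence $t\to\infty$ has a subsequence to which this argument applies. Hence $t^{\alpha m}E_t(u_t)\to\Psi^*$. ∎

**Remark 7.2.** Regularity cannot be dropped. Take $B=[-1,1]^3$ and
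$$H(x)=\max\{x_3,\ 2\min(x_2,-x_3)-|x_1|\}.$$
Then $M=1$. The only face of dimension at least two on which $H\ge1$ is $\{x_3=1\}$, and $H\equiv1$ there. Thus $m=2$, and (11) would give $E_t(u_t)\ge ct^{-2\alpha}$ along any sequence converging to a point of $\mathcal C_2$. However, $H=2-|x_1|$ on the edge $\{x_2=1,x_3=-1\}$. For $w=2\Lambda(0,1,-1)$, formula (6) gives $E_t(w)=O(t^{-1-\alpha})$, which is smaller. So no limit point lies in $\mathcal C_2$.

### 7.3 Proof of Corollary 4.4

The box is regular. If $u\in\mathcal C$, all the corners of $G(u)$ attain $M$, so $G(u)=\{v\}$. Hence $m=0$ and $\varepsilon_ju_j>0$ for all $j$. Direct integration shows that $\Psi$ is a constant multiple of (2).

For $b\in\mathbb R$, set $\psi_b(r)=r^p/(pr-\alpha b)_+$. On $r>\max(0,\beta b)$,
$$(\log\psi_b)'(r)=\frac{p\alpha\,(r-b)}{r\,(pr-\alpha b)}.\tag{12}$$
On $\mathcal C$ we have $h(u)-u\cdot x=\sum_j|u_j||v_j-x_j|$, so increasing any $|u_j|$ keeps $u$ in $\mathcal C$. By (12), a minimizer must satisfy $|u_j^*|\ge\varepsilon_ja_j$.

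If all the $\varepsilon_ja_j$ are positive, (12) shows that $a$ is the unique minimizer of (2) in its orthant. Thus $u_t\to a$ if $a\in\mathcal C$. If $a\notin\mathcal C$, it is not a limit point, and (8) and (10) give the exponential growth.

It remains to decide when $a\in\mathcal C$. The definition of $W_v$ gives $W_v(v)=e^{H(v)}W_v(0)$, so $M=a\cdot v=h(a)$. Multiplying (1) by $p$, we find that $a\in\mathcal C$ if and only if
$$a\cdot(v-x)\ge\alpha\,(a\cdot x-H(x))\qquad\text{for all }x\in B.$$
The left side is nonnegative, so this is the condition $\alpha\le\alpha_c$. ∎

### 7.4 Proof of Theorem 4.5

Call $u$ *good* if some level set of $\phi_u(y)=\log W_z(y)-u\cdot y$ contains $d+1$ affinely independent points.

**Good exponents are dense.** Suppose that $u$ is not good. Then each level set of the continuous, nonconstant function $\phi_u$ lies in a hyperplane. A level strictly between $\inf\phi_u$ and $\sup\phi_u$ disconnects $\mathbb R^d$, so its level set is a whole hyperplane. These hyperplanes are disjoint, hence they have a common normal $\nu$. Their union is dense, since at most two level sets remain. By continuity, $\phi_u(y)=g(\nu\cdot y)$ for some non-affine function $g$.

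Let $u'=u+\lambda\nu+\nu'$, with $\nu'\perp\nu$ and $\nu'\ne0$. The set $\{\phi_{u'}=0\}$ has equation $\nu'\cdot y=g(\nu\cdot y)-\lambda\,\nu\cdot y$. It is the graph of a non-affine function over $(\nu')^\perp$, so it lies in no hyperplane, and $u'$ is good. The exponents that are not good therefore lie on one line. As $d\ge2$, the claim follows.

**Forcing a good exponent.** Let $u$ be good, with $u\cdot z>\beta H(z)$. Let $y_0,\dots,y_d$ be affinely independent points of one level set of $\phi_u$. Given a compact set $R\subset X$ of positive volume, put
$$K_t=R\cup A,\qquad A=A_0\cup\dots\cup A_d,$$
where $A_l$ is the closed ball with center $tz+y_l$ and radius $1/t$. For large $t$, these pieces are disjoint and lie in $X$. We claim that any minimizers $w_t$ of $F_{K_t}$ tend to $u$.

Set $\omega_l(w)=e^{w\cdot y_l}/\sum_ie^{w\cdot y_i}$. By the choice of the points, $W(x)=c_te^{u\cdot x}(1+o(1))$ uniformly on $A$, for some constants $c_t$. In particular, $W(A_l)\sim\omega_l(u)W(A)$.

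The integrals over $A$ of $W$, of $e^{u\cdot x}$ and of $e^{pu\cdot x}W^{-\alpha}$ have respective orders
$$t^{-d}e^{tH(z)},\qquad t^{-d}e^{t\,u\cdot z},\qquad t^{-d}e^{pt(u\cdot z-\beta H(z))}.$$
All three tend to infinity. So $R$ is negligible in $F_{K_t}(u)$, and $F_{K_t}(u)\sim W(A)^{-\alpha}\to0$.

Let $q_t$ be the renormalized density of $\pi_{w_t}$ on $K_t$. Inequality (5) on $R$ gives $q_t(R)\to0$. The balls are translates of one another, so $q_t(A_l)=(1-q_t(R))\,\omega_l(w_t)$. Applying (5) to each ball yields
$$1+o(1)\ge W(A)^\alpha F_{K_t}(w_t)\ge(1-o(1))\sum_{l=0}^d\omega_l(w_t)^p\,\omega_l(u)^{-\alpha}.$$
On the probability simplex, the strictly convex function $\omega\mapsto\sum_l\omega_l^p\,\omega_l(u)^{-\alpha}$ has minimum $1$, attained only at $\omega(u)$. Hence $\omega(w_t)\to\omega(u)$, and $(w_t-u)\cdot(y_l-y_0)\to0$ for every $l$. Affine independence gives $w_t\to u$.

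**The exhaustion.** Let $u^*\cdot z\ge\beta H(z)$. Choose good exponents $u^{(i)}\to u^*$ in the open half-space, and set $K_0=\emptyset$. Given $K_{i-1}$, let $R$ be a compact neighborhood in $X$ of $K_{i-1}\cup\{x\in X:|x|\le i\}$. The previous step provides a compact set $K_i\supset R$ whose minimizers lie within $1/i$ of $u^{(i)}$. Then $(K_i)$ is an exhaustion, and the minimizers converge to $u^*$. ∎

### 7.5 Proof of Theorem 4.6

Regular variation of $J$ with index $a-1$ means that $W(t+s)/W(t)\to e^{as}$ for every real $s$.

**First part.** We use Potter's bound [6, Theorem 1.5.6]: for each $\eta>0$, there is $C_\eta$ such that
$$|\log W(t-s)-\log W(t)+as|\le C_\eta+\eta s,\qquad0\le s\le t.$$
It gives an inequality of the form (4), so $(u_t)$ is bounded by the argument of Section 7.2. For $u>0$,
$$W(t)^\alpha F_{[0,t]}(u)=\Big(\frac{u}{1-e^{-ut}}\Big)^p\int_0^te^{-pus}\Big(\frac{W(t-s)}{W(t)}\Big)^{-\alpha}ds.$$
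At $u=a$, this tends to $\psi_a(a)=a^\alpha$ by dominated convergence.

For any real $u$ and $t\ge1$, the renormalized mass of $[0,1]$ is at least $t^{-1}e^{-u_+t}$. By (5), $F_{[0,t]}(u)\ge c\,t^{-p}e^{-pu_+t}$. Since $W(t)=e^{at+o(t)}$, we obtain $\liminf u_t\ge\beta a>0$. Fatou's lemma now shows that every limit point $u$ satisfies $\psi_a(u)\le\psi_a(a)$. By (12), $u=a$.

**Second part.** For $c\in\mathbb R$, set
$$f_c(x)=e^{cx}W(x)^{-\alpha},\qquad V_c(t)=\int_0^t(t-x)f_c(x)\,dx,\qquad\mu_t(c)=\frac{V_c(t)}{V_c'(t)}.$$
Thus $\mu_t(c)$ is the mean of $D=t-x$ under the law $P_{t,c}$ on $[0,t]$ with density proportional to $f_c$. It is nonincreasing in $c$.

The equation $(\log F_{[0,t]})'(u_t)=0$ says that $\mu_t(pu_t)$ equals the mean of $D$ under the renormalized $\pi_{u_t}$. That mean tends to $1/a$. Hence, for $0<\eta\le a/8$,
$$\limsup_t\mu_t(pa+\eta)\le\frac1a\le\liminf_t\mu_t(pa-\eta).\tag{13}$$

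We show that these two means differ by $O(\eta)$. Let $c=pa+\eta$ and $V=V_c$. By (13), $V'/V\ge3a/4$ on some interval $[t_0,\infty)$. For $t\ge3t_0$, this implies
$$V(x)\le e^{-a(t-x)/2}\,V(t),\qquad0\le x\le t.$$
For $x\ge t_0$ this follows by integration. For $x<t_0$ we use $V(x)\le V(t_0)\le e^{-at/2}V(t)$. Since $V'$ is increasing, we get, for $1\le s\le t$,
$$P_{t,c}(D\ge s)=\frac{V'(t-s)}{V'(t)}\le\frac{V(t-s+1)}{V'(t)}\le\frac4{3a}\,e^{-a(s-1)/2}.$$

The density of $P_{t,c-2\eta}$ with respect to $P_{t,c}$ is at most $e^{2\eta D}$. Therefore
$$\mu_t(pa-\eta)\le\mathbb E_{t,c}\big[De^{2\eta D}\big]\le\mu_t(pa+\eta)+2\eta\,\mathbb E_{t,c}\big[D^2e^{aD/4}\big]\le\mu_t(pa+\eta)+C\eta,$$
where $C$ depends only on $a$. Together with (13) and monotonicity, letting $\eta\to0$ gives $\mu_t(pa)\to1/a$.

Now write $V=V_{pa}$ and $f=f_{pa}$. From $V'/V\to a$ we get $V(t+s)/V(t)\to e^{as}$, and the same limit holds for $V'\sim aV$. So
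$$\frac1{V'(t)}\int_t^{t+s}f\longrightarrow e^{as}-1\qquad(s\in\mathbb R).$$
By hypothesis, $e^{\lambda x}f(x)$ is eventually monotone for some $\lambda$. Up to factors $e^{\pm|\lambda|\delta}$, the value $f(t)$ thus lies between the averages of $f$ over $[t-\delta,t]$ and $[t,t+\delta]$. Letting $t\to\infty$ and then $\delta\to0$ gives $f(t)\sim aV'(t)$. Hence $f(t+s)/f(t)\to e^{as}$, which is equivalent to $W(t+s)/W(t)\to e^{as}$. ∎

## 8 Conclusion

In one dimension, the selection of a strictly improper decay rate is equivalent to regular variation, under a monotonicity condition. In several dimensions, the decay rate at the dominant corner is selected only when it satisfies the global inequalities (1). On regular boxes, admissibility, sparsity and the local criterion then identify the possible limits. Since the result depends on $\alpha$ and on the box, both should be reported with the prior.

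Two questions remain open. The first is to find the selection rule on boxes that are not regular. The second is to describe the models in which the inequalities (1) make the posterior proper, as they do for the random effect variance.
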